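\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\cc}{\mathbf{c}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\allowdisplaybreaks

\title{The power envelope for testing community structure\\ in the mean of a weighted network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Edge weights in networks rarely follow a known distribution, so community structure is often defined through their means. We determine the best possible power for testing such structure in sparse degree-corrected networks with two communities, when the null hypothesis says only that the mean matrix has rank one. Split the signal-to-noise ratio as $I=J+K$, where $J$ is carried by the means and $K$ by the shape of the weight distributions, which the null hypothesis leaves free. For $I<1$, the optimal limiting power at level $\alpha$ is
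\[
\Phi\Big(\Big\{\sum_{q\ge3}\frac{I^q-K^q}{2q}\Big\}^{1/2}-z_\alpha\Big),
\]
and a self-normalized difference of two signed cycle counts approaches it. The shape therefore adds power, although it is no evidence against the null hypothesis by itself. For $I>1$, a mean difference $\tau$ can be detected consistently if and only if $n^2p\tau^2\to\infty$, where $n$ is the number of nodes and $p$ the edge density. Signed triangles need $np\tau^2\to\infty$. A single polynomial-time test attains the new boundary without knowing the weight distributions or the degree parameters.
\end{abstract}

\section{Introduction}

Many networks record more than the presence of a link. An edge may carry a number of messages, a traded volume or a similarity score, and the data then form a symmetric matrix of real weights, most of them zero. A basic question is whether the nodes fall into communities, with different average weights within and between them, once the unequal activity of the nodes has been accounted for.

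For unweighted networks there are tests based on eigenvalues \cite{BS} and on subgraph counts \cite{GL,JKL}. When the null model is an Erd\H{o}s--R\'enyi graph, the detection threshold and the optimal power below it are known \cite{MNS,Ban,BM}. For weighted networks, Yuan, Hossain and Shang \cite{YHS} formulated the problem without a parametric model for the weights. Their null hypothesis constrains only the means. They proposed a weighted signed triangle (WST) test and an empirical likelihood test, with the consistency condition $np\tau^2\to\infty$. Here $n$ is the number of nodes, $p$ is the edge density and $\tau$ measures the difference in mean weights.

How much power can any test have in that problem? The classical theory of moment restrictions suggests an answer. When only the mean of an independent sample is restricted, the sample mean and empirical likelihood are efficient, and no transformation of the observations improves on them \cite{Cha,Owen}. One would thus expect signed cycles of the raw weights to be optimal in a network.

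We show that they are not, and we find the optimum. The community labels affect the shape of the weight distributions as well as their means. The shape cannot refute the null hypothesis, but it carries information about the labels, and hence about where a mean difference should be sought. This has two consequences.

First, below the Kesten--Stigum threshold the power envelope is given by an explicit formula (Theorem \ref{envelope}). When both the means and the shape carry signal, it lies strictly between the power of raw signed cycles and the power of the parametric likelihood ratio test. It is approached by a new test, the Cycle Difference (CD) test, which keeps its level over the whole null hypothesis.

Second, above the threshold the condition $n^2p\tau^2\to\infty$ is necessary and sufficient for consistent testing (Theorem \ref{rate}). This is the rate one would have if the labels were observed. Thus, when the information in the shape crosses the threshold, the smallest detectable mean difference falls by a factor of order $\sqrt n$. A second new test, the Cross-Product (CP) test, achieves this with no knowledge of the model parameters.

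Section \ref{main} defines the tests and states the theorems. Section \ref{examples} works out examples, and Section \ref{proof} contains the proofs.

\medskip
\noindent{\bf Notation:} $\Phi$ is the standard normal distribution function, $\alpha\in(0,1)$ is fixed and $z_\alpha=\Phi^{-1}(1-\alpha)$. We write $\nu(f)=\int f\,d\nu$, and $y$ also denotes the identity function on $\mathbb R$. Functions act on matrices entrywise, and $\one$ is the all-ones vector. For a matrix $B$, $\|B\|$ and $\|B\|_F$ are the operator and Frobenius norms, $\langle B,B'\rangle=\tr(B^TB')$, and $\|B\|_{\infty\to1}=\max\{u^TBu':\|u\|_\infty,\|u'\|_\infty\le1\}$. If $B$ has singular values $\sigma_i$, then $|B|_a=(n^{-1}\sum_i\sigma_i^a)^{1/a}$.

\section{Main results}\label{main}

We observe a symmetric real $n\times n$ matrix $A$ with zero diagonal, where $A_{ij}=0$ means that there is no edge. Throughout, $p=p_n$ satisfies
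\[
p\to0,\qquad np\to\infty,
\]
and both limits may be arbitrarily slow.

\begin{Definition}\label{null}
For $C\ge1$, let $\mathcal H_n(C)$ be the set of laws under which the $A_{ij}$, $i<j$, are independent,
\begin{equation}\label{mom}
\PP(A_{ij}\ne0)\le Cp,\qquad \E A_{ij}^4\le Cp,
\end{equation}
and $\E A_{ij}=p\beta_i\beta_j$ for some $\beta\in[1/C,C]^n$. A sequence of tests $\phi_n$ is \emph{valid} if
\[
\limsup_{n}\sup_{P\in\mathcal H_n(C)}\E_P\phi_n\le\alpha\qquad\text{for every }C.
\]
\end{Definition}

This is the null hypothesis of \cite{YHS}, read conditionally on the labels, with positive mean weights and four moments in place of ten. Every pair of nodes may have its own weight distribution. In particular, the variances may have community structure. We evaluate power under the following degree-corrected weighted block model.

\begin{Definition}\label{model}
Let $x_1,\dots,x_n$ be independent uniform signs. Let $w_i=w_{i,n}\in[c_1,c_2]$, where $c_1>0$, and suppose $n^{-1}\sum_iw_i^2\to\rho$. Let $\nu_n$ be a probability measure on $\mathbb R\setminus\{0\}$ and $s_n$ a function with $|s_n|\le\sqrt{np}$. In the model $\mathcal G(p,w,\nu_n,s_n)$, the $A_{ij}$, $i<j$, are independent given $x$, with
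\begin{equation}\label{law}
\PP(A_{ij}\in dy\mid x)=pw_iw_j\Big(1+x_ix_j\frac{s_n(y)}{\sqrt{np}}\Big)\nu_n(dy),\qquad y\ne0,
\end{equation}
and the remaining mass at zero. We assume that $\nu_n\to\nu$ in total variation, $\sup_n\nu_n(y^4)<\infty$ and $\nu(y)>0$. We also assume that, for some $s\in L^2(\nu)$, $\nu_n(s_n^2)\to\nu(s^2)$ and $\nu_n(fs_n)\to\nu(fs)$ for every bounded Borel $f$.
\end{Definition}

Thus $\nu_n$ is the average of the within-community and between-community weight measures, and the score $s_n$ is their rescaled relative difference. The weights may be discrete or continuous. Put $\theta_n=\nu_n(y)$ and $\tau_n=\nu_n(ys_n)/\sqrt{np}$. Then
\[
\E[A_{ij}\mid x]=pw_iw_j(\theta_n+\tau_nx_ix_j),
\]
as in \cite{YHS}, and the null hypothesis holds when $\tau_n=0$. With norms and inner products of functions taken in $L^2(\nu)$, define
\begin{equation}\label{IJK}
I=\rho\|s\|^2,\qquad J=\rho\frac{\langle s,y\rangle^2}{\|y\|^2}=\lim_n\frac{\rho\,np\,\tau_n^2}{\nu(y^2)},\qquad K=I-J.
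\end{equation}
We call $I$ the total information, $J$ the mean information and $K$ the shape information. For $|u|<1$, let
\[
\Psi(u)=\sum_{q\ge3}\frac{u^q}{2q}=-\frac12\log(1-u)-\frac u2-\frac{u^2}4 .
\]

The closest earlier results concern null hypotheses under which the whole law of the network is free of communities. For an Erd\H{o}s--R\'enyi graph against an unweighted block model, Banerjee \cite{Ban} and Banerjee and Ma \cite{BM} obtained the optimal power $\Phi(\sqrt{\Psi(I)}-z_\alpha)$ from signed cycles. The equation $I=1$ is the Kesten--Stigum threshold of the labeled block model \cite{HLM,LMX}. Stephan and Massouli\'e \cite{SM} reached it using a transformation of the labels computed from their known law, and the factor $\rho$ appears in \cite{GLM}. Score transformations are also central to optimal detection in non-Gaussian spiked matrices \cite{PWBM,CHL}. Other tests for weighted networks are given in \cite{Tok,YYS,LC}. A test built on transformed weights alone need not be valid under Definition \ref{null}, because it reacts to communities in the shape when the means have none. To our knowledge, the optimal power under Definition \ref{null} has not been determined before.

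We now define the CD test. Choose integers $L\ge k\ge3$, a bounded Borel function $g$ with $g(0)=0$, a real number $\kappa$ and constants $R,\varepsilon>0$. Put
\[
h(y)=g(y)-\kappa y .
\]
Divide the nodes into $L$ consecutive groups $V_1,\dots,V_L$ whose sizes differ by at most one. For $\ell\ne\ell'$, let $A^{\ell\ell'}$ be the block of $A$ indexed by $V_\ell\times V_{\ell'}$, with row sums $\rr$, column sums $\cc$ and total $t$. For a function $f$, set
\begin{equation}\label{resid}
X_f^{\ell\ell'}=\frac1{\sqrt{np}}\Big(f(A^{\ell\ell'})-\frac{\one^Tf(A^{\ell\ell'})\one}{t^2}\,\rr\cc^T\Big),
\end{equation}
with $X_f^{\ell\ell'}=0$ if $t=0$. Let $\gamma=(\ell_1,\dots,\ell_q)$ range over the cycles of length $3\le q\le k$ in the complete graph on $\{1,\dots,L\}$, each counted once. Define
\begin{align*}
Y_\gamma(f)&=\tr\big(X_f^{\ell_1\ell_2}X_f^{\ell_2\ell_3}\cdots X_f^{\ell_q\ell_1}\big),\qquad
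T_n=\sum_\gamma\{Y_\gamma(g)-Y_\gamma(h)\},\\
S_n^2&=\sum_\gamma\frac1{(np)^q}\sum_{i_1\in V_{\ell_1},\dots,i_q\in V_{\ell_q}}\Big(\prod_{a=1}^qg(A_{i_ai_{a+1}})-\prod_{a=1}^qh(A_{i_ai_{a+1}})\Big)^2,
\end{align*}
where $i_{q+1}=i_1$. The CD test rejects when
\begin{equation}\label{CD}
T_n>z_\alpha S_n+\varepsilon\qquad\text{and}\qquad\max_{\ell\ne\ell'}|X_g^{\ell\ell'}|_{2k}\le R .
\end{equation}
For fixed $k$ and $L$, it is computed by matrix multiplication in $O(n^3)$ operations. The use of groups is borrowed from color coding \cite{AYZ}, and the normalization by $S_n$ from \cite{YHS}. The choice $g=0$, $k=3$ gives a blockwise WST statistic.

\begin{Theorem}\label{CDsize}
Every CD test is valid.
\end{Theorem}

Neither $Y_\gamma(g)$ nor $Y_\gamma(h)$ need be centered under the null hypothesis. Their biases agree, because $g-h$ is linear. The second condition in \eqref{CD} screens out null laws whose shape has so much structure that $S_n$ would be the wrong scale. The next theorem is our main result.

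\begin{Theorem}\label{envelope}
Let $A\sim\mathcal G(p,w,\nu_n,s_n)$.

(a) If $I<1$, then every valid sequence of tests satisfies
\begin{equation}\label{env}
\limsup_n\E\phi_n\le\Phi\Big(\sqrt{\Psi(I)-\Psi(K)}-z_\alpha\Big).
\end{equation}

(b) Let $J>0$ and $\eta>0$. If $I<1$, there is a CD test whose power has lower limit at least the right side of \eqref{env} minus $\eta$. If $I\ge1$, there is one whose power has lower limit at least $1-\eta$. The tuning parameters depend only on $\nu,s,\rho,c_2,\alpha,\eta$.
\end{Theorem}

When $J=0$, the bound \eqref{env} equals $\alpha$ and the trivial test attains it. So \eqref{env} is the exact power envelope for all $I<1$. As usual for an envelope, the test is aimed at a given score: $g$ approximates $s$, and $h$ approximates the part of $s$ orthogonal to $y$. The individual degree parameters are not needed. If $J,K>0$, then
\[
\Psi(J)<\Psi(I)-\Psi(K)<\Psi(I).
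\]
The left side is what the raw cycle counts $Y_\gamma(y)$ can deliver, by Lemma \ref{alt} below. The right side corresponds to the simple null hypothesis $s=0$.

We next define the CP test. List all quadruples $(L,M,b,g)$ in which $L\ge3$, $M\ge1$ and $b\ge1$ are integers and $g$ is a step function with finitely many rational values and breakpoints, modified so that $g(0)=0$. Order the list so that its $m$th member has $L\le m+2$. For each $m\le\log n$, form the groups $V_1,\dots,V_L$ as before, put $V_0=V_3\cup\dots\cup V_L$, and do the following.
\begin{enumerate}
\item In the network induced on $V_0$, let $d_i$ be the number of edges at $i$, let $\bar d$ be their average, and put $F=g(A)/\sqrt{\bar d}$ and $H=\diag(1+\sum_jF_{ij}^2)-F$. Let $\widehat Q$ minimize $\langle H,Q\rangle$, up to additive error one, over
\[
\mathcal Q=\{Q\succeq0:\ Q_{ii}\le M^2\text{ for all }i,\ Qd=0\}.
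\]
Let $u$ be the $b$th leading eigenvector of $\widehat Q$, scaled so that $\|u\|^2$ is its eigenvalue.
\item For $i\in V_1\cup V_2$, put $\hat x_i=\sign\sum_{j\in V_0}g(A_{ij})u_j$, with $\sign0=1$.
\item Let $S_{++},S_{+-},S_{-+},S_{--}$ be the sums of $A_{ij}$ over $V_1\times V_2$, classified by $(\hat x_i,\hat x_j)$. Let $t$ and $t_2$ be the sums of $A_{ij}$ and $A_{ij}^2$ over $V_1\times V_2$, and put $\Delta=S_{++}S_{--}-S_{+-}S_{-+}$.
\end{enumerate}
Skip $m$ if a step is undefined. The CP test rejects when $\Delta^2>2^{m+1}t^2t_2/\alpha$ for some $m$. It runs in polynomial time and uses none of $p,w,\nu_n,s_n$. The matrix $H$ is a weighted Bethe Hessian \cite{SKZ}; see \cite{DM} for its analysis at fixed degree. Discretizing unknown weight distributions goes back to \cite{XJL}, and our analysis of the first step uses methods from \cite{GV,MS}.

\begin{Theorem}\label{CPsize}
The CP test is valid.
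\end{Theorem}

\begin{Theorem}\label{rate}
Let $A\sim\mathcal G(p,w,\nu_n,s_n)$.

(a) If $I>1$ and $n^2p\tau_n^2\to\infty$, then the power of the CP test tends to one.

(b) If $n^2p\tau_n^2$ is bounded along a subsequence, then the power of every valid sequence of tests has upper limit less than one along it. If $n^2p\tau_n^2\to0$, the upper limit is at most $\alpha$. Both statements hold for every value of $I$.
\end{Theorem}

\begin{Corollary}\label{iff}
Suppose $(I,J)\ne(1,0)$. A valid and consistent sequence of tests exists if and only if $I\ge1$ and $n^2p\tau_n^2\to\infty$.
\end{Corollary}

For fixed $K<1$, the detection boundary is therefore
\[
\rho\,np\,\tau_n^2=(1-K)\,\nu(y^2).
\]
For fixed $K>1$, it is $n^2p\tau_n^2\asymp1$. We do not determine what happens at the point $(I,J)=(1,0)$, or the exact power when $I>1$ and $n^2p\tau_n^2$ has a positive finite limit. The results also do not cover dense networks, or alternatives with more than two communities.

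\section{Examples}\label{examples}

\subsection{Unweighted networks}
If all weights equal one, then $L^2(\nu)$ is one-dimensional and $K=0$. The envelope is $\Phi(\sqrt{\Psi(I)}-z_\alpha)$ with $I=\lim\rho\,np\,\tau_n^2$. The formula of \cite{Ban,BM} thus remains attainable when the null hypothesis contains $n$ unknown degree parameters.

\subsection{Normal weights}
Let an edge be present with probability $pw_iw_j$, and let its weight be normal with mean $\theta+\tau_nx_ix_j$ and variance $\sigma^2(1+\delta x_ix_j/\sqrt{np})$. Suppose $\theta>0$ and $\sqrt{np}\,\tau_n\to\tau_0$. Then
\[
s(y)=\tau_0\frac{y-\theta}{\sigma^2}+\frac\delta2\Big(\frac{(y-\theta)^2}{\sigma^2}-1\Big),\qquad
I=\rho\Big(\frac{\tau_0^2}{\sigma^2}+\frac{\delta^2}2\Big),\qquad J=\frac{\rho\tau_0^2}{\theta^2+\sigma^2}.
\]
Even a pure location shift has $K>0$. For $\delta=0$ and $\theta=2\sigma$ we get $J=I/5$. At $I=0.99$ and $\alpha=0.05$, the envelope is about $0.31$, whereas raw cycle counts give about $0.054$. These values come from the limiting formulas.

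If instead $\rho\delta^2>2$, then $K>1$, although the ratio of the two variances tends to one. Any $|\tau_n|\gg1/(n\sqrt p)$ is then detected by the CP test, which still has asymptotic level $\alpha$ when $\tau_n=0$.

\section{Proof of main results}\label{proof}

Let $\mathcal F$ be the set of functions $f_0+\kappa y$ with $\kappa\in\mathbb R$, $f_0$ bounded Borel and $f_0(0)=0$. Call a sequence of laws \emph{regular} if the entries are independent and, for some fixed $C$, they satisfy \eqref{mom} and $\E A_{ij}\ge p/C$. For such a sequence, $\E|f(A_{ij})|^a=O(p)$ uniformly in $i,j$, for $f\in\mathcal F$ and $1\le a\le4$.

In Definition \ref{model}, truncation of $y$ and the fourth moment bound give $\nu_n(ff')\to\langle f,f'\rangle$ and $\nu_n(fs_n)\to\langle f,s\rangle$ for $f,f'\in\mathcal F$. In particular $\tau_n=O((np)^{-1/2})$, and the conditional laws given $x$ are regular. We write $v_i=w_ix_i$. To bound a limit, it suffices to show that each subsequence has a further subsequence obeying the bound. We use this to assume that bounded deterministic sequences converge.

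For a regular sequence, put $W_f=\{f(A)-\E f(A)\}/\sqrt{np}$. Let $\bar X_f^{\ell\ell'}$ be \eqref{resid} with $f(A^{\ell\ell'}),\rr,\cc,t$ replaced by their expectations. Define $U_\gamma(f)$ and $\bar Y_\gamma(f)$ in the same way as $Y_\gamma(f)$, using the blocks of $W_f$ and $\bar X_f$ respectively. We first state seven lemmas, whose proofs are in Subsection \ref{lemmas}.

\begin{Lemma}\label{trace}
Let $N_1,\dots,N_r$ be independent centered random matrices, and let $\Sigma_a$ be the covariance matrix of the entries of $N_a$. For deterministic matrices $B_a$ of compatible sizes,
\begin{align}
\E\{\tr(N_1B_1\cdots N_rB_r)\}^2&\le\prod_a\|\Sigma_a\|\,\|B_a\|_F^2,\label{tr1}\\
\E\{\tr(N_1\cdots N_r)\}^2&\le\prod_a\|\Sigma_a\|_F\qquad(r\ge2).\label{tr2}
\end{align}
\end{Lemma}

\begin{Lemma}\label{expand}
Consider a regular sequence and $f\in\mathcal F$.

(a) In each block, $\|X_f-W_f-\bar X_f\|_F=O_P(1)$. If $f$ is bounded, then $\E|W_f|_{2k}^{2k}$ is bounded in terms of $k$, $\sup|f|$ and $\max_{i,j}\PP(A_{ij}\ne0)/p$.

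(b) If $|\bar X_f|_{2k}=O(1)$ in every block, then $Y_\gamma(f)=U_\gamma(f)+\bar Y_\gamma(f)+o_P(1)$.
\end{Lemma}

\begin{Lemma}\label{clt}
Consider a regular sequence and finitely many $f\in\mathcal F$. The vector $(U_\gamma(f))_{\gamma,f}$ has bounded covariances, and coordinates with different $\gamma$ are uncorrelated. If the covariances converge, the vector converges to the corresponding centered normal law. Moreover,
\[
S_n^2=\Var\sum_\gamma\{U_\gamma(g)-U_\gamma(h)\}+o_P(1).
\]
\end{Lemma}

For the model of Definition \ref{model}, let $\rho_\ell=\lim n^{-1}\sum_{i\in V_\ell}w_i^2$ and $\rho_\gamma=\prod_{\ell\in\gamma}\rho_\ell$. Let $\Omega_q$ be the sum of $\rho_\gamma$ over the cycles of length $q$. Each cycle has $2q$ representations as a sequence, and $\rho_\ell\le c_2^2/L$. Hence
\begin{equation}\label{Omega}
\rho^q-\binom q2\frac{c_2^2\rho^{q-1}}L\le2q\,\Omega_q\le\rho^q .
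\end{equation}

\begin{Lemma}\label{alt}
Under $\mathcal G(p,w,\nu_n,s_n)$, for finitely many $f\in\mathcal F$, the vector $(Y_\gamma(f))_{\gamma,f}$ has a normal limit whose coordinates are independent across $\gamma$. If $\gamma$ has length $q$, the limiting means are $\rho_\gamma\langle f,s\rangle^q$ and the limiting covariances are $\rho_\gamma\langle f,f'\rangle^q$. Also, $S_n^2$ converges in probability to the variance of the limit of $T_n$. In each block, $|X_g|_{2k}=|W_g|_{2k}+o_P(1)$, where $W_g$ is centered given $x$.
\end{Lemma}

\begin{Lemma}\label{second}
Let $\mathcal L$ be the likelihood ratio of $\mathcal G(p,w,\nu_n,s_n)$ with respect to $P_0=\mathcal G(p,w,\nu_n,0)$. If $I<1$, then $\limsup\E_0\mathcal L^2\le e^{\Psi(I)}$.
\end{Lemma}

\begin{Lemma}\label{gauss}
Let all vectors and matrices be indexed by a set of between $n/4$ and $n$ nodes. Let $a_i$ and $w_i$ lie between positive constants, with $\limsup n^{-1}\sum a_i^2<1$. Let $v$ be deterministic with bounded entries, $|w^Tv|\le n^{2/3}$ and $\|v\|^2/n\to\rho_0$. Let $W$ be symmetric with zero diagonal and independent centered entries above it. Suppose the entries are bounded by a deterministic $o(1)$, and $n\E W_{ij}^2=a_ia_j+o(1)$ uniformly. Put $\bar a=n^{-1}\sum a_i$ and $D=\diag(1+\bar aa_i)$. Then $\|W\|_{\infty\to1}=O_P(n)$, and the following hold.

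(a) For each $M$, $\sup\{\langle W-D,Q\rangle:Q\succeq0,\ \max_iQ_{ii}\le M^2\}=o_P(n)$.

(b) For each $\rho'<\rho_0$ there is $M'$ such that, with probability tending to one, some vector $u$ satisfies $\|u\|_\infty\le M'$, $w^Tu=0$ and $2v^Tu+u^T(W-D)u\ge\rho'n$.
\end{Lemma}

\begin{Lemma}\label{recover}
Suppose $I>1$. Every subsequence has a further subsequence along which the following holds, for some fixed $L,M,b_0$, some $\delta>0$ and some listed $g$ with $\langle g,s\rangle>0$. The vectors $u$ produced by Step 1 for $b\le b_0$ satisfy $\|u\|_\infty\le M$ and $w^Tu=O_P(\sqrt{n/p})$. With probability tending to one, at least one of them satisfies $|v^Tu|\ge\delta n$. Here $w$ and $v$ are restricted to $V_0$.
\end{Lemma}

\subsection{Proof of Theorem \ref{CDsize}}

Take any sequence $P_n\in\mathcal H_n(C)$. It is regular. Along a subsequence, $\max_{\ell\ne\ell'}|\bar X_g^{\ell\ell'}|_{2k}$ either tends to infinity or is bounded. In the first case, Lemma \ref{expand}(a) shows that the second condition in \eqref{CD} fails with probability tending to one.

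Consider the second case. Each $\E A^{\ell\ell'}$ has rank one, so $\bar X_y^{\ell\ell'}=0$. Since $\bar X_f$ is linear in $f$, we get $\bar X_h=\bar X_g$. Lemma \ref{expand}(b) therefore applies to both $g$ and $h$, and the terms $\bar Y_\gamma$ cancel:
\[
T_n=\sum_\gamma\{U_\gamma(g)-U_\gamma(h)\}+o_P(1).
\]
By Lemma \ref{clt}, along a further subsequence $T_n$ converges in law to $N(0,\sigma^2)$ and $S_n\to\sigma$ in probability, for some $\sigma\ge0$. The probability that $T_n>z_\alpha S_n+\varepsilon$ has limit at most $\alpha$ if $\sigma>0$, and limit zero if $\sigma=0$. \qed

\subsection{Proof of Theorem \ref{envelope}}

Put $\kappa_*=\langle s,y\rangle/\|y\|^2$ and $s_*=s-\kappa_*y$. Then
\begin{equation}\label{orth}
\langle s_*,y\rangle=0,\qquad\rho\|s_*\|^2=\rho\langle s,s_*\rangle=K .
\end{equation}

{\bf Step 1: the power of the CD test.} Take $\kappa=\kappa_*$. By Lemma \ref{alt}, $T_n$ converges in law to $N(\mu,\sigma^2)$ and $S_n\to\sigma$ in probability, where
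\[
\mu=\sum_{q=3}^k\Omega_q\big(\langle g,s\rangle^q-\langle h,s\rangle^q\big),\qquad
\sigma^2=\sum_{q=3}^k\Omega_q\big(\|g\|^{2q}-2\langle g,h\rangle^q+\|h\|^{2q}\big).
\]
Let $g\to s$ in $L^2(\nu)$, so that $h\to s_*$, and let $L\to\infty$. By \eqref{Omega} and \eqref{orth}, both $\mu$ and $\sigma^2$ tend to $\sum_{q=3}^k(I^q-K^q)/(2q)>0$, uniformly over the possible values of the $\rho_\ell$. As $k\to\infty$, this sum tends to $\Psi(I)-\Psi(K)$ if $I<1$. It diverges if $I\ge1$, because then $I^q-K^q\ge JI^{q-1}\ge J$.

The first condition in \eqref{CD} has limiting probability $\Phi((\mu-\varepsilon)/\sigma-z_\alpha)$. Choose $k$, then $g$ and $L$, and then $\varepsilon$, so that this falls short of the claimed value by at most $\eta/2$. By Lemmas \ref{expand}(a) and \ref{alt}, for large $R$ the second condition fails with limiting probability at most $\eta/2$. This proves (b).

{\bf Step 2: a nearly least favorable null law.} Fix a truncation $\psi(y)=y1\{|y|\le M_0\}$ with $\langle y,\psi\rangle>0$. For a bounded $f$, let
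\[
s_n'=f-\frac{\nu_n(yf)}{\nu_n(y\psi)}\psi,\qquad s'=f-\frac{\langle y,f\rangle}{\langle y,\psi\rangle}\psi .
\]
The functions $s_n'$ are bounded and converge uniformly to $s'$, so they satisfy Definition \ref{model} for large $n$. Also $\nu_n(ys_n')=0$. Thus $P_2=\mathcal G(p,w,\nu_n,s_n')$ is a mixture over $x$ of laws in one class $\mathcal H_n(C)$, and a valid sequence has $\limsup\E_2\phi_n\le\alpha$. As $f\to s_*$ in $L^2(\nu)$, \eqref{orth} gives $s'\to s_*$. Take $f$ so close to $s_*$ that $\rho\|s'\|^2<1$, and put
\[
D_*^2=\sum_{q\ge3}\frac{\rho^q}{2q}\|s^{\otimes q}-s'^{\otimes q}\|^2=\Psi(I)-2\Psi(\rho\langle s,s'\rangle)+\Psi(\rho\|s'\|^2).
\]
As $f\to s_*$, we have $D_*^2\to\Psi(I)-\Psi(K)$. It remains to bound the power at $P_1=\mathcal G(p,w,\nu_n,s_n)$ by $\Phi(D_*-z_\alpha)$.

{\bf Step 3: comparison of $P_1$ and $P_2$.} We apply the second moment argument of Janson \cite{Jan} to both laws at once. Let $\mathcal L_a=dP_a/dP_0$ for $a=1,2$. Take a bounded $f_1\in\mathcal F$, put $f_2=s'$ with $f_2(0)=0$, and let $\mathbf Y_n=(Y_\gamma(f_1),Y_\gamma(f_2))_\gamma$. By Lemma \ref{alt}, $\mathbf Y_n$ has normal limits with a common covariance under $P_0,P_1,P_2$.

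For a cycle of length $q$, that covariance is $\rho_\gamma$ times the Gram matrix of $f_1^{\otimes q},f_2^{\otimes q}$. The three mean vectors are $\rho_\gamma$ times the inner products of these tensors with $0$, $s^{\otimes q}$ and $s'^{\otimes q}$. So the second and third limit laws have densities $\Lambda_1,\Lambda_2$ with respect to the first. If $\Pi_q$ is the orthogonal projection onto the span of $f_1^{\otimes q},f_2^{\otimes q}$, then under the first limit law
\[
\log\E\Lambda_1^2=\sum_{q=3}^k\Omega_q\|\Pi_qs^{\otimes q}\|^2,\qquad
\log\E\Lambda_2^2=\sum_{q=3}^k\Omega_q\|s'\|^{2q}.
\]
The Mahalanobis distance $D$ between the second and third limits satisfies
\[
D^2=\sum_{q=3}^k\Omega_q\|\Pi_q(s^{\otimes q}-s'^{\otimes q})\|^2\le D_*^2.
\]

Given $\eta>0$, Lemma \ref{second} and \eqref{Omega} let us choose $k$, $L$ and $f_1$ so that $\limsup\E_0\mathcal L_a^2\le\E\Lambda_a^2+\eta^2$ for $a=1,2$. For bounded continuous $\varphi$, we have $\E_0\mathcal L_a\varphi(\mathbf Y_n)=\E_a\varphi(\mathbf Y_n)\to\E\Lambda_a\varphi$. Expanding the square gives
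\[
\limsup\E_0\{\mathcal L_a-\varphi(\mathbf Y_n)\}^2\le\eta^2+\E(\Lambda_a-\varphi)^2 .
\]
Approximate each $\Lambda_a$ in $L^2$ by such functions. For every $c>0$, it follows that
\[
\limsup(\E_1\phi_n-c\,\E_2\phi_n)\le\limsup\E_0(\mathcal L_1-c\mathcal L_2)_+\le\E(\Lambda_1-c\Lambda_2)_++(1+c)\eta .
\]
The quantity $\E(\Lambda_1-c\Lambda_2)_+$ is the largest value of power minus $c$ times size for testing $N(0,1)$ against $N(D,1)$. It is nondecreasing in $D$. For $c=\exp(D_*z_\alpha-D_*^2/2)$, the Neyman--Pearson lemma shows that its value at $D_*$ is $\Phi(D_*-z_\alpha)-c\alpha$. Using $\limsup\E_2\phi_n\le\alpha$ and letting $\eta\to0$ proves (a). \qed

\subsection{Proof of Theorem \ref{CPsize}}

Fix a law in $\mathcal H_n(C)$ and an index $m$. Condition on all entries outside the block $V_1\times V_2$ and its transpose. This fixes $\hat x$. The four sums in Step 3 are independent, and their means form a $2\times2$ matrix of rank at most one. Hence $\E\Delta=0$.

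Put $\bar t=\E t$ and $\bar t_2=\E t_2$. The four means lie in $[0,\bar t]$, and the four variances sum to at most $\bar t_2$. The formula for the variance of a product of independent variables gives
\begin{equation}\label{varD}
\Var\Delta\le\bar t^{\,2}\bar t_2+\bar t_2^{\,2}.
\end{equation}
Let $N=|V_1||V_2|$. Since $\E A_{ij}^2\ge(\E A_{ij})^2/\PP(A_{ij}\ne0)$, both $\bar t$ and $\bar t_2$ have exact order $Np$. Both $t$ and $t_2$ have variance $O(Np)$. Therefore $2t^2t_2$ exceeds the right side of \eqref{varD}, except with probability $O(1/(Np))=O(m^2/(n^2p))$, uniformly in $m\le\log n$. By Chebyshev's inequality, the probability of rejection is at most
\[
\sum_{m\le\log n}\Big\{\alpha2^{-m}+O\Big(\frac{m^2}{n^2p}\Big)\Big\}\le\alpha+o(1).
\]
All constants depend only on $C$. \qed

\subsection{Proof of Theorem \ref{rate} and Corollary \ref{iff}}

{\bf Step 1: the estimated labels.} Work along a subsequence given by Lemma \ref{recover}. Condition on the labels and edges inside $V_0$, and select $b\le b_0$ with $|v^Tu|\ge\delta n$. Its position $m$ in the list is bounded. The pairs $(x_i,\hat x_i)$, $i\in V_1\cup V_2$, are conditionally independent. Given also $x_i$, the sum $(np)^{-1/2}\sum_{j\in V_0}g(A_{ij})u_j$ has mean $w_i(\mu_0+\mu_1x_i)$, where
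\[
\mu_0=\sqrt{p/n}\,\nu_n(g)\,w^Tu=O_P(1),\qquad\mu_1=\nu_n(gs_n)\,v^Tu/n .
\]
Here $|\mu_1|$ lies between positive constants. The variance is $\sigma_i^2+o(1)$, where $\sigma_i^2=\|g\|^2w_in^{-1}\sum_jw_ju_j^2$. This also lies between positive constants, since $\delta^2n/c_2^2\le\|u\|^2\le M^2n$. The summands are $O((np)^{-1/2})$, so the Berry--Esseen theorem gives, conditionally and uniformly in $i$,
\[
\E[x_i\hat x_i]=\Phi\Big(\frac{w_i(\mu_0+\mu_1)}{\sigma_i}\Big)-\Phi\Big(\frac{w_i(\mu_0-\mu_1)}{\sigma_i}\Big)+o(1).
\]
When $|\mu_0|$ is bounded, this has the sign of $\mu_1$ and is bounded away from zero. By Chebyshev's inequality, for each $\eta>0$ there is thus $c>0$ such that, with probability at least $1-\eta$ for large $n$,
\begin{equation}\label{overlap}
\Big|\sum_{i\in V_\ell}v_i\hat x_i\Big|\ge cn,\qquad\Big|\sum_{i\in V_\ell}v_i\Big|\le n^{2/3},\qquad\ell=1,2.
\end{equation}

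{\bf Step 2: the cross product.} Now condition on all labels and all edges not joining $V_1$ to $V_2$. The mean of $A^{12}$ is $p(\theta_nww^T+\tau_nvv^T)$ restricted to $V_1\times V_2$. Taking the determinant of the means of the four sums gives
\[
\E\Delta=\frac{p^2\theta_n\tau_n}4\prod_{\ell=1}^2\Big\{\sum_{V_\ell}w_i\sum_{V_\ell}v_i\hat x_i-\sum_{V_\ell}w_i\hat x_i\sum_{V_\ell}v_i\Big\}.
\]
On the event \eqref{overlap}, $(\E\Delta)^2\ge c'n^8p^4\tau_n^2$. The bound \eqref{varD} still holds and is $O(n^6p^3)$. The rejection threshold for $\Delta^2$ is $O_P(n^6p^3)$. Since $n^2p\tau_n^2\to\infty$ and $\eta$ is arbitrary, (a) follows.

{\bf Step 3: necessity.} Given $x$, let $P_{ij}$ be the law of $A_{ij}$, and let $\psi$ be the truncation used in the proof of Theorem \ref{envelope}. Define $Q_{ij}(dy)=\{1-\eta_{ij}\psi(y)\}P_{ij}(dy)$ for $y\ne0$, with the remaining mass at zero, where
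\[
\eta_{ij}=\frac{pw_iw_j\tau_nx_ix_j}{P_{ij}(y\psi)}=O(|\tau_n|).
\]
For large $n$ this is a probability law with mean $pw_iw_j\theta_n$. The product of the $Q_{ij}$ belongs to one class $\mathcal H_n(C)$ for all $x$. Also $\chi^2(Q_{ij}\|P_{ij})=O(p\tau_n^2)$. The resulting joint laws $P,Q$ of $(x,A)$ therefore satisfy $1+\chi^2(Q\|P)\le\exp\{O(n^2p\tau_n^2)\}$. The Cauchy--Schwarz inequality gives
\[
(1-\E_Q\phi_n)^2\le\{1+\chi^2(Q\|P)\}(1-\E_P\phi_n),\qquad|\E_P\phi_n-\E_Q\phi_n|^2\le\chi^2(Q\|P).
\]
Since $\limsup\E_Q\phi_n\le\alpha$, this proves (b).

{\bf Step 4: the corollary.} Only the case $I=1$, $J>0$ remains. For each $j$, take a CD test whose power has lower limit at least $1-1/j$. Let $j=j_n\to\infty$ so slowly that the size of the $j$th test over $\mathcal H_n(j)$ is at most $\alpha+1/j$ and its power is at least $1-2/j$. This sequence is valid and consistent. \qed

\subsection{Proof of lemmas}\label{lemmas}

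\subsubsection{Proof of Lemma \ref{trace}}

The trace in \eqref{tr1} is the inner product of the random array $\prod_aN_a(i_a,j_a)$ with the deterministic array $\prod_aB_a(j_a,i_{a+1})$. The first has second moment matrix $\Sigma_1\otimes\dots\otimes\Sigma_r$, and the second has squared norm $\prod_a\|B_a\|_F^2$. This gives \eqref{tr1}.

The left side of \eqref{tr2} equals $\tr\prod_a\E(N_a\otimes N_a)$. The entries of $\E(N_a\otimes N_a)$ are those of $\Sigma_a$, rearranged. The trace of a product of at least two matrices is at most the product of their Frobenius norms. \qed

\subsubsection{Proof of Lemma \ref{expand}}

Fix a block, and let $\bar\rr,\bar\cc,\bar t$ denote expectations. Put
\[
\zeta=\frac{\bar t\,\one^Tf(A)\one}{t^2},\qquad\bar\zeta=\frac{\E\one^Tf(A)\one}{\bar t},\qquad b_n=\bar t\sqrt{np}.
\]
We have $\bar t\asymp n^2p$, so $\bar\zeta=O(1)$ and $b_n^2\asymp n^5p^3$. Both $t$ and $\one^Tf(A)\one$ have variance $O(n^2p)$, so $\zeta-\bar\zeta=O_P(1/(n\sqrt p))$. The entries of $\bar\rr$ and $\bar\cc$ are $O(np)$. When $t\ne0$,
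\begin{equation}\label{decomp}
X_f=W_f+\bar X_f-(\zeta-\bar\zeta)\frac{\bar\rr\bar\cc^T}{b_n}-\zeta\frac{\E\rr\cc^T-\bar\rr\bar\cc^T}{b_n}-\zeta N,\qquad N=\frac{\rr\cc^T-\E\rr\cc^T}{b_n}.
\end{equation}
Here $\|\bar\rr\bar\cc^T\|_F/b_n=O(\sqrt{np})$, and $\E\rr\cc^T-\bar\rr\bar\cc^T$ has entries $\Var A_{ij}=O(p)$. So each of the third and fourth terms is an $O_P(1)$ scalar times a deterministic matrix of Frobenius norm $O(n^{-1/2})$. Call these two deterministic matrices \emph{small}.

For a deterministic $B$, the variable $b_n\langle N,B\rangle$ is the centered version of
\[
(\rr-\bar\rr)^TB\bar\cc+\bar\rr^TB(\cc-\bar\cc)+(\rr-\bar\rr)^TB(\cc-\bar\cc).
\]
The first two terms have variances $O(np\|B\bar\cc\|^2)$ and $O(np\|B^T\bar\rr\|^2)$. The third is a quadratic form in the centered entries of the block, with coefficient $B_{ij}$ on the pair of entries $(i,j'),(i',j)$. By \eqref{mom}, its variance is $O((n^2p^2+p)\|B\|_F^2)$. Thus $\Var\langle N,B\rangle=O(\|B\|_F^2/n)$. Taking $B$ with a single nonzero entry gives $\Var N_{ij}=O(n^{-2})$. The covariance matrix of $N$ therefore satisfies
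\[
\|\Sigma_N\|=O(1/n),\qquad\tr\Sigma_N=O(1),\qquad\|\Sigma_N\|_F=O(n^{-1/2}).
\]
This and \eqref{decomp} prove the first assertion of (a).

For the second, expand $\E\tr(W_fW_f^T)^k$ over closed walks of length $2k$. A contributing walk uses each edge at least twice, so it has $e\le k$ distinct edges and at most $e+1$ nodes. The walks of each type contribute $O(n^{e+1}p^e(np)^{-k})=O(n)$.

For (b), insert \eqref{decomp} into $Y_\gamma(f)$, expand, and take out the $O_P(1)$ scalars. The factors in each resulting trace come from distinct blocks and are independent. The covariance matrix of $W_f$ has operator norm $O(1/n)$ and Frobenius norm $O(1)$.

The entries of $\bar X_f$ are $O(\sqrt{p/n})$, so $|\bar X_f|_2^2=O(p)$. Hence each deterministic factor $B$, whether small or a block of $\bar X_f$, has $|B|_2=o(1)$ and $|B|_{2k}=O(1)$. By interpolation, $|B|_a=o(1)$ for $2\le a<2k$. H\"older's inequality for Schatten norms now shows that any product of between $1$ and $k-1$ deterministic factors has Frobenius norm $o(\sqrt n)$.

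Apart from $U_\gamma(f)$ and $\bar Y_\gamma(f)$, three kinds of trace occur. A trace with both random and deterministic factors is $o_P(1)$ by \eqref{tr1}, where an empty product $B_a$ is an identity matrix with $\|B_a\|_F^2\le n$. A trace with only random factors, one of them $N$, is $o_P(1)$ by \eqref{tr2}. A trace with only deterministic factors, one of them small, is $O(n^{-1/2})\,o(\sqrt n)=o(1)$. \qed

\subsubsection{Proof of Lemma \ref{clt}}

The variable $U_\gamma(f)$ is a sum, over cycles of nodes, of products of independent centered entries. Different cycles of nodes give uncorrelated terms. There are $O(n^q)$ of length $q$, each with variance $O(n^{-q})$. This proves the statements about covariances.

Suppose first that the functions are bounded. Expand a joint moment over tuples of cycles of nodes, of total length $m$. A tuple contributes only if every edge is covered at least twice. Its union has minimum degree at least two, so its numbers of nodes and edges satisfy $r\le e\le m/2$. The tuples of each type contribute
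\[
O\big(n^rp^e(np)^{-m/2}\big)=O\big(n^{r-e}(np)^{e-m/2}\big).
\]
This vanishes in the limit unless $r=e=m/2$. In that case the union consists of disjoint cycles, each covered exactly twice. For each pairing, dropping the requirement of disjointness changes the sum of products of covariances by $O(1/n)$. The limiting moments therefore obey Wick's formula, which proves normality.

For general $f\in\mathcal F$, replace $y$ by $y1\{|y|\le M\}$. Since $\E A_{ij}^21\{|A_{ij}|>M\}\le Cp/M^2$, telescoping and \eqref{tr1} show that $U_\gamma(f)$ changes by $O(1/M)$ in $L^2$, uniformly in $n$. Let $M\to\infty$.

Finally, $\E S_n^2$ is obtained from the stated variance by replacing the covariances of $g(A_{ij})$ and $h(A_{ij})$ with uncentered moments. These are $O(p)$ and differ from the covariances by $O(p^2)$, so the total difference is $O(p)$. Only pairs of cycles sharing an edge contribute to $\Var S_n^2$. Such a pair, of total length $m$, has $r\le e\le m-1$. By \eqref{mom}, the pairs of each type contribute $O(n^rp^e(np)^{-m})=O(1/(np))$. \qed

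\subsubsection{Proof of Lemma \ref{alt}}

Condition on labels with $|\sum_{V_\ell}v_i|\le n^{2/3}$ for all $\ell$, an event whose probability tends to one. By \eqref{law},
\[
\E f(A_{ij})=pw_iw_j\nu_n(f)+pv_iv_j\nu_n(fs_n)/\sqrt{np}.
\]
Put $\delta_n=n^{-1/3}(np)^{-1/2}$. In each block, the entries of $\bar\rr$ and $\bar\cc$, and the total $\bar t$, equal their values at $s_n=0$ times $1+O(\delta_n)$. Also $\bar\zeta=\nu_n(f)/\theta_n+O(\delta_n)$. Consequently
\[
(\bar X_f)_{ij}=\nu_n(fs_n)v_iv_j/n+O(n^{-4/3}).
\]
The error has Frobenius norm $o(1)$. Thus $\|\bar X_f\|_F=O(1)$ and $\bar Y_\gamma(f)\to\rho_\gamma\langle f,s\rangle^q$. Moreover, $n\E(W_f)_{ij}(W_{f'})_{ij}=w_iw_j\langle f,f'\rangle+o(1)$ uniformly. So the covariance of $U_\gamma(f)$ and $U_\gamma(f')$ tends to $\rho_\gamma\langle f,f'\rangle^q$. Lemmas \ref{expand} and \ref{clt}, with $|B|_{2k}\le n^{-1/(2k)}\|B\|_F$, give all the assertions conditionally. The limits are the same for every such sequence of labels, so they also hold unconditionally. \qed

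\subsubsection{Proof of Lemma \ref{second}}

Given $x$, the likelihood ratio of one entry is $1+x_ix_j\ell_{ij}(A_{ij})$, where
\[
\ell_{ij}(y)=\frac{s_n(y)}{\sqrt{np}}\quad(y\ne0),\qquad\ell_{ij}(0)=-\frac{pw_iw_j\nu_n(s_n)}{(1-pw_iw_j)\sqrt{np}} .
\]
We have $\E_0\ell_{ij}=0$, and $e_{ij}=\E_0\ell_{ij}^2=w_iw_j(\|s\|^2+o(1))/n$ uniformly. For independent uniform signs $z_i$,
\[
\E_0\mathcal L^2=\E\prod_{i<j}(1+e_{ij}z_iz_j).
\]
This is a polynomial in the $e_{ij}$ with nonnegative coefficients. For large $n$ we may thus bound it by replacing $e_{ij}$ with $aw_iw_j/n$, where $\|s\|^2<a<1/\rho$. Using $\log(1+u)=u-u^2/2+O(|u|^3)$, we get
\[
\E_0\mathcal L^2\le e^{-a\rho/2-a^2\rho^2/4+o(1)}\,\E\exp\Big\{\frac a{2n}\Big(\sum_iw_iz_i\Big)^2\Big\}.
\]
For a standard normal $\xi$, the last expectation equals $\E\prod_i\cosh(\xi w_i\sqrt{a/n})$. This is at most $(1-an^{-1}\sum w_i^2)^{-1/2}$. Hence $\limsup\E_0\mathcal L^2\le e^{\Psi(a\rho)}$. Let $a\downarrow\|s\|^2$. \qed

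\subsubsection{Proof of Lemma \ref{gauss}}

We use two standard inequalities. Grothendieck's inequality (see \cite{GV}) states that, for vectors $\xi_i,\xi_j'$ in a real Hilbert space,
\begin{equation}\label{groth}
\Big|\sum_{i,j}B_{ij}\langle\xi_i,\xi_j'\rangle\Big|\le2\|B\|_{\infty\to1}\max_i\|\xi_i\|\max_j\|\xi_j'\| .
\end{equation}
The Sudakov--Fernique inequality \cite{AT} states that, of two bounded Gaussian processes with the same mean function, the one with larger increment variances has the larger expected supremum.

Let $G$ be symmetric with zero diagonal and independent $N(0,a_ia_j/n)$ entries above it. For sign vectors $u,u'$, the variable $u^TWu'$ is a sum of bounded independent centered terms with total variance $O(n)$. Hence $\E e^{u^TWu'}\le e^{O(n)}$. There are at most $4^n$ pairs, so $\E\|W\|_{\infty\to1}=O(n)$. The same bound holds for $G$.

{\bf Step 1: replacing $W$ by $G$.} Fix $M$. Let $\mathcal U$ be a nonempty deterministic subset of $\{\|u\|_\infty\le M\}$, and let $\varphi$ be a bounded deterministic function on $\mathcal U$. Put $\mathcal M(W)=\sup_{\mathcal U}\{u^TWu+\varphi(u)\}$. We claim that
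\begin{equation}\label{univ}
\mathcal M(W)=\E\mathcal M(G)+o_P(n).
\end{equation}
In the quadratic form, round $u$ toward zero to a grid of mesh $\eta$. This changes $\mathcal M(W)$ by at most $2M\eta\|W\|_{\infty\to1}$ and turns it into a maximum of at most $(2M/\eta+1)^n$ affine functions of $W$. Replace this maximum by $\beta^{-1}\log\sum\exp(\beta\,\cdot)$, at a cost of at most $n\beta^{-1}\log(2M/\eta+1)$.

The second and third derivatives of the resulting function in any one entry are bounded in terms of $\beta$ and $M$. Exchange the entries of $W$ for those of $G$ one at a time. By Taylor's formula, the expectation changes by at most a constant times
\[
\sum_{i<j}\big(|\E W_{ij}^2-\E G_{ij}^2|+\E|W_{ij}|^3+\E|G_{ij}|^3\big)=o(n).
\]
Letting $n\to\infty$, then $\beta\to\infty$, then $\eta\to0$ gives $\E\mathcal M(W)=\E\mathcal M(G)+o(n)$. The function $\mathcal M$ is $2M^2$-Lipschitz in each entry, so the Efron--Stein inequality gives $\Var\mathcal M(W)=O(n)$. This proves \eqref{univ}.

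{\bf Step 2: proof of (a).} Add independent $N(0,2a_i^2/n)$ diagonal entries to $G$, which changes $\E\mathcal M(G)$ by $O(\sqrt n)$. With $z_i=\sqrt{a_i}u_i$, the process $u^TGu$ then has covariance $2(z^Tz')^2/n$. Let $\xi$ be a standard normal vector. The increment variances of $2\|z\|\xi^Tz/\sqrt n$ exceed those of $u^TGu$ by
\[
\frac2n\Big\{(\|z\|^2-\|z'\|^2)^2+2(\|z\|\|z'\|-z^Tz')^2\Big\}\ge0 .
\]
With $\hat a=n^{-1}\sum a_i\xi_i^2$, the Cauchy--Schwarz inequality gives
\[
2\|z\|\xi^Tz/\sqrt n-u^TDu\le2\sqrt{\hat a}\,\|z\|\|u\|-\|u\|^2-\bar a\|z\|^2\le(\hat a-\bar a)\|z\|^2 .
\]
Since $\E|\hat a-\bar a|=O(n^{-1/2})$, the Sudakov--Fernique inequality and \eqref{univ} yield
\begin{equation}\label{cube}
\sup_{\|u\|_\infty\le M_1}u^T(W-D)u=o_P(n)\qquad\text{for every fixed }M_1 .
\end{equation}
Now let $Q\succeq0$ have $Q_{ii}\le M^2$. Take $\xi\sim N(0,Q)$, and let $\xi'$ be $\xi$ with its coordinates clipped to $[-M_1,M_1]$. Then
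\[
Q=\E\xi'\xi'^T+\E(\xi-\xi')\xi^T+\E\xi'(\xi-\xi')^T,\qquad\E(\xi_i-\xi_i')^2\le3M^4/M_1^2 .
\]
By \eqref{cube} and \eqref{groth}, $\langle W-D,Q\rangle\le o_P(n)+7M^3M_1^{-1}\|W-D\|_{\infty\to1}$ uniformly in $Q$. Letting $M_1\to\infty$ proves (a).

{\bf Step 3: proof of (b).} Return to $G$ with zero diagonal. We build a trial vector from self-avoiding walks, a device introduced to community detection in \cite{Mas}. Put $u^{(0)}=v$ and
\[
u_i^{(q)}=\sum G_{ii_1}G_{i_1i_2}\cdots G_{i_{q-1}i_q}v_{i_q},\qquad u=\sum_{q=0}^ru^{(q)},
\]
where $i,i_1,\dots,i_q$ are distinct and $r$ is fixed. Let $N_q=\E\|u^{(q)}\|^2$ and $N_q'=\bar a\sum_ia_i\E(u_i^{(q)})^2$. Distinct paths from $i$ give orthogonal terms, so $\E u^TDu=\sum_{q=0}^r(N_q+N_q')$.

A term of $\E u^TGu$ involves an edge $ii'$, a path from $i$ and a path from $i'$. It vanishes unless every edge occurs exactly twice. That happens precisely when one path consists of the edge $ii'$ followed by the other path. Hence $\E u^TGu=2\sum_{q=1}^rN_q$. Summing over the first node of a path gives $N_{q+1}=N_q'+O(1)$. Since $\E v^Tu=N_0=\|v\|^2$, the sums telescope:
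\[
\E\{2v^Tu+u^T(G-D)u\}=\|v\|^2-N_r'+O(1),\qquad N_r'\le\bar a\Big(\frac1n\sum a_i^2\Big)^r\sum a_iv_i^2 .
\]
Fix $\rho''\in(\rho',\rho_0)$, and take $r$ so large that this expectation exceeds $\rho''n$ for large $n$.

It remains to impose the constraints. Each $u_i$ is a Gaussian polynomial of degree at most $r$ with bounded second moment, so $\E u_i^4=O(1)$ by hypercontractivity. For $q\ge1$, each path occurs in $w^Tu^{(q)}$ in two orientations, so $\E(w^Tu^{(q)})^2=O(n)$. Thus $\E(w^Tu)^2=O(n^{4/3})$. Clip the coordinates of $u$ at $\pm M'/2$, and subtract the multiple of $\one$ that makes the result $\tilde u$ orthogonal to $w$. Then
\[
\|\tilde u\|_\infty\le M',\qquad\|\tilde u\|\le C\|u\|,\qquad\E\|\tilde u-u\|^2\le Cn/M'^2+o(n),
\]
with $C$ independent of $M'$. The matrix $G$ is a Gaussian Wigner matrix multiplied on both sides by a bounded diagonal matrix, so $\E\|G-D\|^4=O(1)$. By H\"older's inequality, replacing $u$ with $\tilde u$ changes the expectation above by at most $C'n/M'+o(n)$. Take $M'$ large, and apply \eqref{univ} with $\mathcal U=\{\|u\|_\infty\le M',\,w^Tu=0\}$ and $\varphi(u)=2v^Tu-u^TDu$. \qed

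\subsubsection{Proof of Lemma \ref{recover}}

Choose $L$ with $(\rho-2c_2^2/L)\|s\|^2>1$. Along a subsequence, $n^{-1}\sum_{V_0}w_i^2\to\rho_0$ with $\rho_0\|s\|^2>1$, and $\bar d/(np)$ converges in probability to a constant $\chi>0$. The conditions
\[
\rho_0\|f\|^2<1<\rho_0\langle f,s\rangle
\]
define an open subset of $L^2(\nu)$ that contains a multiple of $s$. The listed step functions are dense, so $f=g/\sqrt\chi$ satisfies both conditions for some listed $g$. Put $\lambda=\langle f,s\rangle$ and $a_i=\|f\|w_i$.

Restrict all vectors and matrices to $V_0$, and condition on labels with $|w^Tv|\le n^{2/3}$, an event whose probability tends to one. Lemma \ref{gauss} applies to $W=W_f$. Fix $\rho'\in(1/\lambda,\rho_0)$, take $M'$ from part (b) of that lemma, and take an integer $M>M'$.

Write $d=c_nw+e$, where $c_n=p\sum_{V_0}w_j\asymp np$. Then $\E\|e\|^2=O(n^2p)$. Uniformly over $Q\in\mathcal Q$,
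\[
w^TQw=e^TQe/c_n^2\le M^2n\|e\|^2/c_n^2=O_P(n/p).
\]
Up to a diagonal matrix with entries $o(1)$,
\[
\frac{f(A)}{\sqrt{np}}=W+\sqrt{p/n}\,\nu_n(f)ww^T+\nu_n(fs_n)\frac{vv^T}n .
\]
The middle term therefore contributes $O_P(\sqrt{n/p})=o_P(n)$ to an inner product with $Q$. Also $F=(1+o_P(1))f(A)/\sqrt{np}$, and $\langle W,Q\rangle=O_P(n)$ uniformly by \eqref{groth}. Each sum $\sum_jf(A_{ij})^2/(np)$ has mean $\bar aa_i+o(1)$ and variance $O(1/(np))$. Combining these facts, uniformly over $Q\in\mathcal Q$,
\begin{equation}\label{obj}
-\langle H,Q\rangle=\langle W-D,Q\rangle+\lambda v^TQv/n+o_P(n).
\end{equation}

Let $u$ be the vector from Lemma \ref{gauss}(b), and put $u'=u-(d^Tu/d^T\one)\one$. Since $d^Tu=e^Tu$, we have $\|u'-u\|_\infty=O_P((np)^{-1/2})$. Thus $u'u'^T\in\mathcal Q$ with probability tending to one. Use \eqref{obj}, the bound on $\|W\|_{\infty\to1}$, and the inequality $\lambda(v^Tu)^2/n\ge2v^Tu-n/\lambda$. They give
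\[
-\langle H,\widehat Q\rangle\ge(\rho'-1/\lambda)n-o_P(n).
\]
By \eqref{obj} and Lemma \ref{gauss}(a), there is a constant $c>0$ such that $v^T\widehat Qv\ge2cn^2$ with probability tending to one.

Write $\widehat Q=\sum_bu_bu_b^T$, where $u_b$ is the $b$th scaled eigenvector. Since $u_bu_b^T\preceq\widehat Q$, we have $\|u_b\|_\infty\le M$ and $d^Tu_b=0$. Hence $w^Tu_b=-e^Tu_b/c_n=O_P(\sqrt{n/p})$. Since $\tr\widehat Q\le M^2n$, the indices $b>b_0$ contribute at most $M^2n\|v\|^2/b_0$ to $v^T\widehat Qv$. This is at most $cn^2$ for a large fixed $b_0$. Some $b\le b_0$ then has $(v^Tu_b)^2\ge cn^2/b_0$. \qed

\end{document}
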